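\documentclass[runningheads,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools,stmaryrd,booktabs,enumerate}
\usepackage{hyperref}

\newcommand{\pind}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\FO}{\mathrm{FO}}
\newcommand{\PIL}{\FO({\pind_{\mathrm c}})}
\newcommand{\PILN}{\FO({\pind_{\mathrm c}},{\sim})}
\newcommand{\SOR}{\mathrm{SO}_{\mathbb R}(+,\times)}
\newcommand{\bn}{\mathop{\sim}}
\newcommand{\tuple}[1]{\mathbf{#1}}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E}
\newcommand{\Eq}{\mathrm{Eq}}
\newcommand{\ind}[1]{\llbracket #1\rrbracket}
\newcommand{\dfn}{\coloneqq}

\title{Probabilistic independence, Boolean negation, and second-order
logic over the reals:\\ a direct proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
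\titlerunning{Probabilistic independence and Boolean negation: a direct proof}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We give a short and self-contained proof of a theorem of Hannula, Hirvonen,
Kontinen, Mahmood, Meier, and Virtema: over finite relational structures,
probabilistic independence logic with Boolean negation and second-order logic
with real addition and multiplication define the same properties of
probabilistic teams. We store a real-valued function in a team as a quotient
of expectations. The rules for adding and multiplying fractions then reduce a
numerical identity to the statement that two events are equally likely, which
can be tested by independence. The translation leaves all quantifiers in place
and passes through no intermediate logic.
\end{abstract}

\section{Introduction}

In team semantics, which goes back to Hodges~\cite{hodges} and
V\"a\"an\"anen~\cite{vaananen}, a formula describes a set of assignments. In the
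probabilistic version of Durand et al.~\cite{durand}, it describes a probability
distribution on assignments, and conditional independence can serve as an atomic
formula. The resulting logic $\PIL$ is called \emph{probabilistic independence
logic}.

The strength of such logics is measured against second-order logics over
\emph{$\R$-structures}, that is, finite structures carrying real-valued
functions~\cite{gg}. Hannula et al.~\cite{hkvv} matched $\PIL$ with a fragment of
existential second-order logic of this kind. For ordinary teams, adding Boolean
negation to dependence logic yields full second-order logic~\cite{kn}. Hannula,
Hirvonen, Kontinen, Mahmood, Meier, and Virtema~\cite[Thm.~8]{source} established
the probabilistic counterpart, $\PILN\equiv\SOR$, over finite relational
structures.\footnote{Statement numbers and comparisons refer to the arXiv version
of~\cite{source}.} The substantial direction is the translation into team
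semantics. Their proof, the only one we know of, changes the range of the
quantified functions three times, puts the result into a Skolem-type normal form,
translates that form using marginal identity atoms, and finally eliminates those
atoms.

In this paper, we replace that chain by one induction on the formula, supported
by three elementary lemmas. Each value of a quantified function is stored as
$\E[N]/\E[D]$, where $N\in\{-1,0,1\}$ and $D\in\{0,1\}$ are random variables with
$ND=0$. Every real number has this form, so no rescaling is needed. For
independent pairs $(N,D)$ and $(N',D')$ we have
\[
\frac{\E[N]}{\E[D]}\cdot\frac{\E[N']}{\E[D']}=\frac{\E[NN']}{\E[DD']},
\qquad
\frac{\E[N]}{\E[D]}\pm\frac{\E[N']}{\E[D']}=\frac{\E[ND'\pm N'D]}{\E[DD']},
\]
and the condition $ND=0$ keeps the new numerators in $\{-1,0,1\}$. Such a quotient
vanishes exactly when its numerator is as likely to be $1$ as to be $-1$. All the
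arithmetic is thus done by Boolean combinations of events, and the logic only has
to compare two probabilities.

Several ingredients come from earlier work. Simulating function quantifiers by
independent tuples of variables is taken from~\cite{durand}
and~\cite[Lem.~11]{source}. Quantifiers over values that are constant in the team
are used in~\cite{ky,hhk}, and Engstr\"om~\cite{engstrom} recently combined them
with quantification over extensions in a normal form for non-probabilistic team
logic. Our test for equal probability is a variant, for events, of the definition
of marginal identity by an auxiliary coin in~\cite[Lem.~9, Thm.~10]{facets}. Reals
are written as differences or quotients of bounded quantities
in~\cite{hkvv,source}, and rational functions of probabilities are computed from
independent events in the block simulations of Mossel and Peres~\cite{mp}. Our
contribution is the coding above and the direct translation that it permits. The
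easy direction follows~\cite{durand,source} and is included for completeness. None
of the cited results is assumed in our proofs.

Table~\ref{tab:compare} compares the two translations into team semantics.

\begin{table}[t]
\centering\small
\begin{tabular}{p{.2\linewidth}@{\quad}p{.41\linewidth}@{\quad}p{.29\linewidth}}
\toprule
Task & Proof in \cite{source} & This paper\\
\midrule
Real values & three changes of range (Prop.~7), following \cite[Lem.~6.4]{hkvv}
 & one quotient (Lem.~\ref{lem:code})\\
Addition & reduced to aggregate sums (Prop.~6), kept in $[0,1]$ by
 \cite[Lem.~19]{hv} & sum of two fractions (Lem.~\ref{lem:terms})\\
First-order\newline quantifiers & moved past the function quantifiers (Lem.~10)
 & left in place\\
Disjunction & splitting of the team (Thm.~12) & De Morgan's law\\
Equal weights & marginal identity atoms, eliminated by \cite[Thm.~10]{facets}
 & direct test (Lem.~\ref{lem:eq})\\
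\bottomrule
\end{tabular}
\smallskip
\caption{The steps in the translation of $\SOR$ into $\PILN$.}\label{tab:compare}
\end{table}

\section{Preliminaries}

Throughout, $\tau$ is a finite relational vocabulary containing equality, and $\A$
is a $\tau$-structure with a finite nonempty domain $A$. Boldface letters denote
tuples, and we identify a tuple of distinct variables with the set of its entries
when convenient.

A \emph{probabilistic team}, or just \emph{team}, over a finite set $V$ of
variables is a probability distribution $\X$ on the assignments $s\colon V\to A$.
The members of $V$ are then random variables. We write $|\X_\delta|$ for the
probability of a first-order condition $\delta$, $\ind{\delta}$ for its indicator,
and $\E$ for expectation in the team at hand. The marginal of $\X$ on
$U\subseteq V$ is $\X{\restriction}U$. An \emph{extension} of $\X$ is a team $\Y$
over a larger set of variables with $\Y{\restriction}V=\X$.

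Let $F$ map assignments to distributions on $A$. The team $\X(F/x)$ over
$V\cup\{x\}$ is obtained by drawing $s$ from $\X$ and then setting $x$ to a value
drawn from $F(s)$. We write $\X(A/x)$ if every $F(s)$ is uniform, and $\X(a/x)$ if
every $F(s)$ is concentrated on~$a$.

\section{Independence atoms and Boolean negation}

The formulas of $\PILN$ are generated by
\[
\phi\Coloneqq R(\tuple x)\mid\neg R(\tuple x)\mid\tuple y\pind_{\tuple x}\tuple z
\mid\bn\phi\mid\phi\wedge\phi\mid\phi\vee\phi\mid\exists x\phi\mid\forall x\phi,
\]
where $R\in\tau$. A formula is evaluated in a team over a set containing its free
variables:
\begin{itemize}
\item[] $\A\models_\X\lambda$ iff $|\X_\lambda|=1$, for a literal $\lambda$.
\item[] $\A\models_\X\tuple y\pind_{\tuple x}\tuple z$ iff, for all assignments $s$
to the variables in $\tuple{xyz}$,
\begin{equation}\label{eq:ci}
|\X_{\tuple{xy}=s(\tuple{xy})}|\cdot|\X_{\tuple{xz}=s(\tuple{xz})}|
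=|\X_{\tuple{xyz}=s(\tuple{xyz})}|\cdot|\X_{\tuple x=s(\tuple x)}|.
\end{equation}
\item[] $\A\models_\X\bn\phi$ iff $\A\not\models_\X\phi$.
\item[] $\A\models_\X\phi\wedge\phi'$ iff $\A\models_\X\phi$ and
$\A\models_\X\phi'$.
\item[] $\A\models_\X\phi\vee\phi'$ iff $\X=c\Y+(1-c)\Z$ for some $c\in[0,1]$ and
teams $\Y,\Z$ with $\A\models_\Y\phi$ and $\A\models_\Z\phi'$.
\item[] $\A\models_\X\exists x\phi$ iff $\A\models_{\X(F/x)}\phi$ for some $F$.
\item[] $\A\models_\X\forall x\phi$ iff $\A\models_{\X(A/x)}\phi$.
\end{itemize}
In the clause for $\vee$, nothing is required of a team whose coefficient is $0$,
as in the proof of~\cite[Thm.~9]{source}. Remark~\ref{rem:split} covers the other
readings of this boundary case.

For empty $\tuple x$ we obtain the \emph{marginal} independence atom
$\tuple y\pind\tuple z$. We write $x\neq y$ for $\neg x=y$, and we read
quantifier-free first-order formulas in negation normal form. We also put
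\[
\phi\ovee\phi'\dfn\bn(\bn\phi\wedge\bn\phi'),\qquad
\exists^1x\,\phi\dfn\exists x(x\pind x\wedge\phi).
\]
The following facts are standard.

\begin{proposition}\label{prop:basic}
Let $\X$ be a team over $V$.
\begin{enumerate}[(i)]
\item A quantifier-free first-order formula $\delta$ holds in $\X$ iff
$|\X_\delta|=1$.
\item Let $U=V\setminus\{x\}$. The teams $\X(F/x)$ are exactly the teams $\Y$ over
$U\cup\{x\}$ with $\Y{\restriction}U=\X{\restriction}U$. In particular, for fresh
$\tuple y$, the formula $\exists\tuple y\phi$ holds in $\X$ iff $\phi$ holds in
some extension of $\X$ to $\tuple y$.
\item For fresh $x$, the formula $\exists^1x\,\phi$ holds in $\X$ iff $\phi$ holds
in $\X(a/x)$ for some $a\in A$.
\end{enumerate}
\end{proposition}
\begin{proof}
Item (i) follows by induction; to split $\X$ for $\delta\vee\delta'$, condition it
on $\delta$ and on $\neg\delta$. For (ii), resetting $x$ does not affect the
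marginal on $U$. Conversely, given $\Y$, let $F(s)$ be the conditional distribution
of $x$ in $\Y$ given the values of $s$ on $U$ (arbitrary if these have
probability~$0$). For (iii), the atom $x\pind x$ says that the probability of each
value of $x$ equals its own square, so that $x$ is constant. \qed
\end{proof}

\section{Second-order logic over the reals}

An \emph{$\R$-structure} $\B$ expands $\A$ by a function $f^\B\colon A^r\to\R$ for
each $r$-ary symbol $f$ of a finite set $\sigma$. The numerical terms and the
formulas of $\SOR$ are given by
\begin{align*}
i&\Coloneqq f(\tuple x)\mid i+i\mid i\times i,\\
\psi&\Coloneqq R(\tuple x)\mid i=i\mid\neg\psi\mid\psi\wedge\psi\mid
\exists x\psi\mid\exists f\psi.
\end{align*}
The semantics is classical, with $x$ ranging over $A$ and $f$ over all real-valued
functions of its arity. The value of $i$ under an assignment $s$ is $[i]^\B_s$. We
treat $\vee$ and $\forall$ as abbreviations, so this is the logic presented
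in~\cite{source} in negation normal form.

Nullary function variables $c$ serve as real variables.\footnote{They are only a
convenience: $\exists c$ can be replaced by $\exists f\exists x$, and $c$ by $f(x)$,
for fresh $f$ and $x$.} We may use $0$, $1$, and $\leq$, since $0$ is the only
solution of $c+c=c$, $1$ is the only nonzero solution of $c\times c=c$, and
$i\leq j$ means $\exists c\,(i+c\times c=j)$. We may also quantify over relations,
by viewing them as zero sets of functions. Finite sums are defined by the usual
recursion (cf.~\cite[Prop.~6]{source}).

\begin{proposition}\label{prop:sum}
For every first-order formula $\delta(\tuple x,\tuple z)$, the condition
$c=\sum_{\tuple x\,:\,\delta(\tuple x,\tuple z)}f(\tuple x)$ on $c$, $f$, and
$\tuple z$ is expressible in $\SOR$.
\end{proposition}
\begin{proof}
State that there are a linear order on $A^{|\tuple x|}$ and functions $g,h$ as
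follows. The function $g$ equals $f$ where $\delta$ holds and $0$ elsewhere. At the
least tuple, $h$ equals $g$. Whenever $\tuple x'$ is the successor of $\tuple x$, we
have $h(\tuple x')=h(\tuple x)+g(\tuple x')$. At the greatest tuple, $h$ equals $c$.
These requirements use only first-order quantifiers, and for any order they say that
$h$ lists the partial sums of $g$ and ends at $c$. \qed
\end{proof}

\section{Equivalence of $\PILN$ and $\SOR$}

Let $\tuple v$ be a tuple of $k\geq0$ distinct variables and $p$ a $k$-ary function
symbol. A team $\X$ over $\tuple v$ interprets $p$ by
$p_\X(\tuple a)\dfn|\X_{\tuple v=\tuple a}|$. We call a formula $\phi(\tuple v)$ of
$\PILN$ and a $\tau\cup\{p\}$-sentence $\psi(p)$ of $\SOR$ \emph{equivalent} if
\[
\A\models_\X\phi\iff(\A,p_\X)\models\psi
\]
for all finite $\tau$-structures $\A$ and all teams $\X$ over $\tuple v$.

\begin{theorem}[{\cite[Thm.~8]{source}}]\label{thm:main}
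$\PILN\equiv\SOR$. That is, every formula $\phi(\tuple v)$ is equivalent to some
sentence $\psi(p)$, and conversely.
\end{theorem}

The two directions are Theorems~\ref{thm:easy} and~\ref{thm:hard}. The first amounts
to writing down the semantics.

\begin{theorem}\label{thm:easy}
Every formula $\phi(\tuple v)$ of $\PILN$ is equivalent to a sentence $T_\phi(p)$ of
$\SOR$.
\end{theorem}
\begin{proof}
We identify a team with its weight function and use $\X,\Y,\Z$ as function
variables. By Proposition~\ref{prop:sum}, we may use probabilities $|\X_\delta|$,
with parameters, as terms. Hence we can express equality of marginals, and we can
restrict the quantifiers $\exists\Y$ and $\exists\Z$ below to distributions. We
define $T_\phi(\X)$ by induction on $\phi$, for all $\tuple v$ at once.
\begin{enumerate}
\item For a literal $\lambda$, take $|\X_\lambda|=1$. For an independence atom,
take~\eqref{eq:ci}, with the values of $s$ universally quantified.
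\item Let $T_{\bn\phi}\dfn\neg T_\phi$ and
$T_{\phi\wedge\phi'}\dfn T_\phi\wedge T_{\phi'}$.
\item Let $T_{\phi\vee\phi'}(\X)$ be
\begin{multline*}
T_\phi(\X)\vee T_{\phi'}(\X)\vee\exists\Y\exists\Z\exists c\exists c'
\bigl(c>0\wedge c'>0\wedge c+c'=1\\
{}\wedge\forall\tuple v\,(\X(\tuple v)=c\times\Y(\tuple v)+c'\times\Z(\tuple v))
\wedge T_\phi(\Y)\wedge T_{\phi'}(\Z)\bigr).
\end{multline*}
\item Let $\tuple u$ list the variables of $\tuple v$ other than $x$, and let $\Y$
stand for a team over $\tuple ux$. Put
\[
T_{\exists x\phi}(\X)\dfn
\exists\Y\,(\Y{\restriction}\tuple u=\X{\restriction}\tuple u\wedge T_\phi(\Y)).
\]
For $T_{\forall x\phi}$, add inside the parentheses the conjunct
$\forall\tuple uxx'\,\Y(\tuple u,x)=\Y(\tuple u,x')$, which singles out
$\Y=\X(A/x)$.
\end{enumerate}
Each case restates the corresponding semantic clause, the last one by
Proposition~\ref{prop:basic}(ii). \qed
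\end{proof}

We turn to the converse. Until the last paragraph of the proof of
Theorem~\ref{thm:hard}, we assume that $|A|\geq2$. The first lemma compares two
events: toss a coin to decide which of them to observe, and ask whether the
observation is independent of the coin.

\begin{lemma}\label{lem:eq}
For quantifier-free first-order formulas $\alpha,\beta$ there is a formula
$\Eq(\alpha,\beta)$ of $\PILN$ such that, whenever $|A|\geq2$,
\[
\A\models_\X\Eq(\alpha,\beta)\iff|\X_\alpha|=|\X_\beta|.
\]
\end{lemma}
\begin{proof}
With fresh variables $z_0,z_1,z,t$, put
\begin{align*}
\gamma&\dfn(z=z_0\wedge\alpha)\vee(z\neq z_0\wedge\beta),\\
\delta&\dfn(\gamma\wedge t=z_1)\vee(\neg\gamma\wedge t=z_0),\\
\Eq(\alpha,\beta)&\dfn\exists^1z_0\,\exists^1z_1
\bigl(z_0\neq z_1\wedge\forall z\exists t\,(\delta\wedge t\pind z)\bigr).
\end{align*}
Fix any distinct values of $z_0$ and $z_1$, and call them $0$ and $1$. The
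quantifier $\forall z$ makes $z$ uniform and independent of the earlier variables.
Exactly one extension to $t$ satisfies $\delta$, namely the one with
$t=\ind{\gamma}$. There, the probability of $t=1$ given $z=a$ is $|\X_\alpha|$ for
$a=0$ and $|\X_\beta|$ for $a\neq0$. Since $t\in\{0,1\}$, it is independent of $z$
iff these two numbers agree. \qed
\end{proof}

Next we store functions in a team. To each $r$-ary function variable $f\neq p$ we
assign its own \emph{block} $\tuple w_f=\tuple y^fu_0^fu_1^fu_2^f$ of $r+3$ fresh
variables. The block of $p$ is $\tuple w_p\dfn\tuple v$. Define
\begin{align*}
N_{f(\tuple x)}&\dfn\ind{\tuple y^f=\tuple x}\cdot
 \bigl(\ind{u_0^f=u_1^f}-\ind{u_0^f=u_2^f}\bigr), &
D_f&\dfn\ind{u_1^f=u_2^f},\\
N_{p(\tuple x)}&\dfn\ind{\tuple v=\tuple x}, & D_p&\dfn1,
\end{align*}
where an equality of empty tuples is true. For any symbol $f$, including $p$, a
distribution of $\tuple w_f$ with $\E[D_f]>0$ is said to \emph{code} the function
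\[
\tuple a\mapsto\E[N_{f(\tuple a)}]\big/\E[D_f].
\]
In particular, a team $\X$ over $\tuple v$ codes $p_\X$.

\begin{lemma}\label{lem:code}
Let $|A|\geq2$ and let $f\neq p$ be $r$-ary. Every function $G\colon A^r\to\R$ is
coded by some distribution of $\tuple w_f$.
\end{lemma}
\begin{proof}
Pick distinct elements $0,1\in A$. For each $\tuple a\in A^r$, give the weight
$|G(\tuple a)|$ to $(\tuple a,0,0,1)$ if $G(\tuple a)\geq0$, and to
$(\tuple a,0,1,0)$ otherwise. Give the weight $1$ to $(0,\dots,0)$, and divide all
weights by their total $W$. Then $\E[N_{f(\tuple a)}]=G(\tuple a)/W$ and
$\E[D_f]=1/W$. \qed
\end{proof}

Let $\B$ expand $\A$ to a set $\sigma\ni p$ of function symbols, and let
$s\colon V\to A$, where $V$ is disjoint from all blocks. Write $\tuple w_\sigma$ for
the concatenation of the blocks of $\sigma$. A team over $V\cup\tuple w_\sigma$
\emph{represents} $(\B,s)$ if
\begin{enumerate}[(R1)]
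\item each $x\in V$ has the value $s(x)$ with probability $1$,
\item the blocks $\tuple w_f$, $f\in\sigma$, are mutually independent, and
\item the distribution of $\tuple w_f$ codes $f^\B$ for each $f\in\sigma$.
\end{enumerate}

We extend $N$ and $D$ to compound terms by the rules for fractions. It is convenient
to allow subtraction here. Let $D_{f(\tuple x)}\dfn D_f$ and
\[
N_{i\times j}\dfn N_iN_j,\qquad N_{i\pm j}\dfn N_iD_j\pm N_jD_i,\qquad
D_{i\times j}=D_{i\pm j}\dfn D_iD_j.
\]
A term or an identity is \emph{read-once} if no function symbol occurs in it twice.

\begin{lemma}\label{lem:terms}
Let $i$ be a read-once term built with $+$, $-$, and $\times$.
\begin{enumerate}[(i)]
\item $N_i$ takes its values in $\{-1,0,1\}$.
\item In a team that represents $(\B,s)$, where $\B$ and $s$ interpret the symbols
and variables of $i$, we have $\E[D_i]>0$ and $[i]^\B_s=\E[N_i]/\E[D_i]$.
\end{enumerate}
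\end{lemma}
\begin{proof}
(i) First, $N_iD_i=0$ for all terms $i$ without $p$. For $i=f(\tuple x)$ this holds
because $u_1^f=u_2^f$ forces $N_i=0$. It passes to compound terms because
\[
N_{i\times j}D_{i\times j}=(N_iD_i)(N_jD_j),\qquad
N_{i\pm j}D_{i\pm j}=(N_iD_i)D_j^2\pm(N_jD_j)D_i^2.
\]
Now use induction, noting that every $D_i$ is $\{0,1\}$-valued. Atomic terms and
products are immediate. In a read-once term $i\pm j$, one of $i,j$ does not contain
$p$. Hence $(N_iD_j)(N_jD_i)=0$, so at each assignment at most one of the two
summands of $N_{i\pm j}$ is nonzero.

(ii) For atomic terms this follows from (R1) and (R3). Consider a read-once term
$i\times j$ or $i\pm j$. By (R1), the pair $(N_i,D_i)$ is almost surely a function
of the blocks of the symbols in $i$, and likewise for $j$. As $i$ and $j$ share no
function symbol, the two pairs are independent by (R2). Therefore
\begin{gather*}
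\E[D_iD_j]=\E[D_i]\E[D_j]>0,\qquad\E[N_iN_j]=\E[N_i]\E[N_j],\\
\E[N_iD_j\pm N_jD_i]=\E[N_i]\E[D_j]\pm\E[N_j]\E[D_i].
\end{gather*}
Divide the last two equations by the first and apply the induction hypothesis. \qed
\end{proof}

The value of $N_i$ depends only on the truth values of finitely many equalities
between variables. We may therefore regard $N_i=1$ and $N_i=-1$ as quantifier-free
first-order formulas.

\begin{theorem}\label{thm:hard}
Every sentence $\psi(p)$ of $\SOR$ is equivalent to a formula $\phi(\tuple v)$ of
$\PILN$, in which moreover all independence atoms are marginal.
\end{theorem}
\begin{proof}
We may assume that all identities in $\psi$ are read-once. Indeed, if
$f_1(\tuple x_1),\dots,f_m(\tuple x_m)$ are the occurrences of atomic terms in
$i=j$, replace this identity by
$\exists c_1\dots\exists c_m(\bigwedge_l c_l=f_l(\tuple x_l)\wedge i'=j')$, where
$i'=j'$ has the fresh real variable $c_l$ in place of the $l$th occurrence. We also
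rename the bound variables apart from one another, from $p$, and from the blocks.

For an occurrence of a subformula $\theta$ in $\psi$, let $V$ consist of the
first-order variables bound above it, and let $\sigma$ consist of $p$ and the
function variables bound above it. Define
\begin{align*}
R(\tuple x)^*&\dfn R(\tuple x),\\
(i=j)^*&\dfn\Eq(N_{i-j}=1,\;N_{i-j}=-1),\\
(\neg\theta)^*&\dfn\bn\theta^*,\\
(\theta_0\wedge\theta_1)^*&\dfn\theta_0^*\wedge\theta_1^*,\\
(\exists x\,\theta)^*&\dfn\exists^1x\,\theta^*,\\
(\exists f\,\theta)^*&\dfn\exists\tuple w_f\bigl(\tuple w_\sigma\pind\tuple w_f
\wedge\bn(u_1^f\neq u_2^f)\wedge\theta^*\bigr).
\end{align*}
In the last line, $\sigma$ is the set attached to $\exists f\,\theta$, so
$f\notin\sigma$, and the independence atom is omitted if $\tuple w_\sigma$ is empty.
We claim that for every team $\Y$ over $V\cup\tuple w_\sigma$ that represents a pair
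$(\B,s)$,
\begin{equation}\label{eq:claim}
\A\models_\Y\theta^*\iff\B\models_s\theta.
\end{equation}
We argue by induction on the subformula.
\begin{enumerate}
\item For $R(\tuple x)$, the claim follows from (R1). The cases of $\neg$ and
$\wedge$ are immediate.
\item By Lemma~\ref{lem:terms}(ii), we have $\B\models_s i=j$ iff $\E[N_{i-j}]=0$.
By Lemma~\ref{lem:terms}(i), $\E[N_{i-j}]=|\Y_{N_{i-j}=1}|-|\Y_{N_{i-j}=-1}|$. By
Lemma~\ref{lem:eq}, this difference vanishes iff $\A\models_\Y(i=j)^*$.
\item For $\exists x\,\theta$, use Proposition~\ref{prop:basic}(iii) and the fact
that $\Y(a/x)$ represents $\B$ together with $s$ extended by $x\mapsto a$.
\item For $\exists f\,\theta$, consider an extension of $\Y$ to $\tuple w_f$. It
satisfies $\tuple w_\sigma\pind\tuple w_f$ iff (R2) holds for $\sigma\cup\{f\}$. It
satisfies $\bn(u_1^f\neq u_2^f)$ iff $\E[D_f]>0$, that is, iff $\tuple w_f$ codes
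some function. So it satisfies both conjuncts iff it represents $((\B,G),s)$ for
some interpretation $G$ of $f$. Every $G$ occurs in this way: take the product of
$\Y$ and the distribution from Lemma~\ref{lem:code}. The claim now follows from
Proposition~\ref{prop:basic}(ii) and the induction hypothesis.
\end{enumerate}
A team $\X$ over $\tuple v$ represents $(\A,p_\X)$ with the empty assignment.
By~\eqref{eq:claim}, the formula $\psi^*$ thus agrees with $\psi$ whenever
$|A|\geq2$.

Finally, if $|A|=1$, there is only one team over $\tuple v$, and $(\A,p_\X)$ is
determined up to isomorphism by the truth values of the finitely many sentences
$\forall x\,R(x,\dots,x)$, $R\in\tau$. Hence some combination $\chi$ of these
sentences by $\wedge$ and $\bn$ agrees with $\psi$ on all one-element structures.
The sentence $\eta\dfn\forall x\forall y\,x=y$ holds iff $|A|=1$, so
$\phi\dfn(\eta\wedge\chi)\ovee(\bn\eta\wedge\psi^*)$ is equivalent to $\psi$. \qed
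\end{proof}

\begin{remark}\label{rem:split}
One may also read the clause for $\vee$ as requiring a part with coefficient $0$ to
satisfy its disjunct, that part being (a) some distribution or (b) the empty team.
Theorem~\ref{thm:main} holds under these readings too. In Theorem~\ref{thm:easy},
only case~3 changes. For (a), drop its first two disjuncts and allow $c,c'\geq0$.
For (b), keep $T_\phi(\X)$ only if the empty team satisfies $\phi'$, which depends
on $\phi'$ alone, and symmetrically. In Theorem~\ref{thm:hard}, the connective
$\vee$ occurs only within quantifier-free first-order formulas. Recursively
replacing $\delta\vee\delta'$ by $\delta\ovee\delta'\ovee(\delta\vee\delta')$
restores our reading under both (a) and (b).
\end{remark}

\section{Conclusion}

We have reproved the equivalence of $\PILN$ and $\SOR$ over finite relational
structures by storing real functions as quotients of expectations. The proof also
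shows that marginal independence atoms suffice, as was known for the negation-free
logic~\cite[Thm.~11]{facets}. Boolean negation is used even in the translation of
existential function quantifiers, where it keeps the denominators positive. The
argument therefore does not give the characterisation of $\PIL$ in~\cite{hkvv}, and
it would be interesting to know whether that result has a similarly direct proof.

\begin{thebibliography}{99}

\bibitem{durand}
Durand, A., Hannula, M., Kontinen, J., Meier, A., Virtema, J.: Probabilistic team
semantics. In: FoIKS. LNCS, vol. 10833, pp. 186--206. Springer (2018)

\bibitem{engstrom}
Engstr\"om, F.: Quantified logic of team properties. arXiv:2612.36758 (2026)

\bibitem{gg}
Gr\"adel, E., Gurevich, Y.: Metafinite model theory. Inf. Comput. \textbf{140}(1),
26--81 (1998)

\bibitem{facets}
Hannula, M., Hirvonen, \AA., Kontinen, J., Kulikov, V., Virtema, J.: Facets of
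distribution identities in probabilistic team semantics. In: JELIA. LNCS,
vol. 11468, pp. 304--320. Springer (2019). arXiv:1812.05873

\bibitem{hhk}
Hannula, M., Hirvonen, M., Kontinen, J.: On elementary logics for quantitative
dependencies. Ann. Pure Appl. Log. \textbf{173}(10), 103104 (2022)

\bibitem{source}
Hannula, M., Hirvonen, M., Kontinen, J., Mahmood, Y., Meier, A., Virtema, J.: Logics
with probabilistic team semantics and the Boolean negation. arXiv:2306.00420 (2023).
Conference version: JELIA. LNCS, vol. 14281, pp. 665--680. Springer (2023). Journal
version: J. Log. Comput. \textbf{35}(3), exaf021 (2025)

\bibitem{hkvv}
Hannula, M., Kontinen, J., Van den Bussche, J., Virtema, J.: Descriptive complexity
of real computation and probabilistic independence logic. In: LICS. pp. 550--563.
ACM (2020)

\bibitem{hv}
Hannula, M., Virtema, J.: Tractability frontiers in probabilistic team semantics and
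existential second-order logic over the reals. Ann. Pure Appl. Log.
\textbf{173}(10), 103108 (2022)

\bibitem{hodges}
Hodges, W.: Compositional semantics for a language of imperfect information. Log. J.
IGPL \textbf{5}(4), 539--563 (1997)

\bibitem{kn}
Kontinen, J., Nurmi, V.: Team logic and second-order logic. Fundam. Informaticae
\textbf{106}(2--4), 259--272 (2011)

\bibitem{ky}
Kontinen, J., Yang, F.: Complete logics for elementary team properties. J. Symb.
Log., doi:10.1017/jsl.2022.80. arXiv:1904.08695

\bibitem{mp}
Mossel, E., Peres, Y.: New coins from old: computing with unknown bias.
Combinatorica \textbf{25}(6), 707--724 (2005). arXiv:math/0304143

\bibitem{vaananen}
V\"a\"an\"anen, J.: Dependence Logic. London Mathematical Society Student Texts,
vol.~70. Cambridge University Press (2007)

\end{thebibliography}
\end{document}
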